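# How Many Kernel Evaluations Does Generalized Kernel Change-Point Detection Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized kernel scan of Song and Chen detects scale changes through the row means of the $n\times n$ kernel matrix. We study how many entries this statistic needs, for bounded positive semidefinite kernels and procedures that see the data only through pairwise evaluations. Let $s$ be the standard deviation of the row means, let $\lambda_j$ be the eigenvalues of the matrix divided by $n$, and put $b=1+\sum_j\min(1,\lambda_j^2/s^2)$. Up to logarithms, $n\{b+1/(s\sqrt L)\}$ evaluations reproduce the scan over all intervals of length between $L$ and $n-L$ to any fixed accuracy. Our main result is a converse. For $\log n\lesssim b\lesssim n/\log n$, $(nb)^{-1/2}\le s\le 1/b$ and $\log n\lesssim L\le n/2$, there are high-dimensional scale changes that the scan detects, but for which every adaptive test needs order $nb/\log^2n$ pairwise distances. The bounds match up to logarithms when $bs\sqrt L\ge1$, which includes a change near the middle of the sequence. The proof rests on a change-of-measure inequality for adaptively sampled Gaussian Gram matrices. The inequality also gives the worst-case cost, up to logarithms, of detecting a changed interval with squared maximum mean discrepancy $\theta$, for $(\log n)/L\lesssim\theta\lesssim1/\log n$.

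**Index Terms.** Kernel methods; Scan statistics; Scale alternatives; Query complexity; Adaptive lower bounds; High-dimensional data.

## I. Introduction

Sequences of networks, images and other complex objects are often analyzed through pairwise similarities. Each similarity can be expensive, and there are quadratically many. For independent observations $y_1,\dots,y_n$, we test

$$H_0:\ y_i\sim F_0,\quad i=1,\dots,n,$$

against the changed-interval alternatives

$$H_I:\ y_i\sim F_1\ \text{ for } i\in I,\qquad y_i\sim F_0\ \text{ otherwise},$$

where $I$ is an unknown interval. A single change-point at $\tau$ is the case $I=\{\tau+1,\dots,n\}$.

Song and Chen [1] proposed the scan statistic $\mathrm{GKCP}=Z_D^2+Z_W^2$, following related two-sample and graph-based statistics [2], [3]. The component $Z_W$ corresponds to the maximum mean discrepancy (MMD) [4]. The component $Z_D$ distinguishes their method, since it detects high-dimensional scale changes against which the MMD has little power. Their fast tests avoid permutations but still use the whole kernel matrix. We ask how much of that matrix is needed.

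### A. Fast kernel methods and their limitations

Block statistics evaluate the kernel on a subset of the pairs [5]–[7]. The resulting loss of power is quantified in [8], [9] for particular families of tests. Compression and Nyström methods retain the MMD separation rate in subquadratic time under tail or spectral conditions [9], [10]; see also [11]. These guarantees concern the MMD, so they do not cover the alternatives for which $Z_D$ was introduced.

A lower bound for all procedures must allow each pair to be chosen in the light of earlier answers. The query lower bound in [12] concerns approximation of the whole matrix, which could be much harder than testing. Lower bounds for Gaussian Gram matrices are known for matrix–vector queries [13] and for a fixed pattern of entries [14]. We need adaptively chosen entries, and their number can far exceed the square of the rank. We know of no earlier lower bound on the number of evaluations that $Z_D$ requires.

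### B. Our contribution

We show that an effective rank $b(K)$ of the kernel matrix governs the cost of $Z_D$.

- Theorem 1 reproduces the $Z_D$ scan for every bounded positive semidefinite matrix with nonconstant row means. Up to logarithms it uses $b(K)$ evaluations per observation, plus a term for short intervals. It combines the low-rank approximation of [12] with sampling of the residual.
- Theorem 2 is the main result. In the range of Condition 1, it shows that the term $b(K)$ cannot be improved beyond logarithms in the worst case. This holds even if one only wants to match the power of $Z_D$, by any adaptive method based on pairwise distances.
- Theorem 3 applies the same technique to changed intervals with a prescribed MMD. It shows that a large amount of unchanged data does not reduce the worst-case cost per candidate interval.

Section II gives the approximate scan and Section III the lower bounds. Section IV discusses their scope. The proofs are in Supplements A–D.

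## II. Scan Statistics From Few Evaluations

Throughout, $k$ is positive semidefinite with $k(y,y)\le1$, $k_{ij}=k(y_i,y_j)$, and $K=(k_{ij})$. A procedure may be randomized and adaptive. It sees the data only through the entries it requests, and its cost is the number of requests.

The letters $c,C$ denote positive absolute constants that may change between occurrences, and $n$ exceeds an absolute constant. The notation $\tilde O$ hides a fixed power of $\log n$. We write $\mathsf{pr}_0$ and $\mathsf{pr}_I$ for probabilities under $H_0$ and $H_I$.

### A. The degree statistic

Define the degrees and their spread by

$$g_i=\frac1{n-1}\sum_{j\ne i}k_{ij},\qquad s(K)^2=\frac1n\sum_{i=1}^n(g_i-\bar g)^2 .$$

The statistic $D(I)$ of [1] is the sum of the off-diagonal kernel values within $I$ minus the corresponding sum within $I^c$. It equals $(n-1)(\sum_{I}g_i-\sum_{I^c}g_i)$. Standardizing under the permutation null distribution gives

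$$Z_D(I)=\frac{\sum_{i\in I}(g_i-\bar g)}{s(K)\sqrt{|I|(n-|I|)/(n-1)}}. \tag{1}$$

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $K/n$, and set

$$b(K)=1+\sum_{j=1}^n\min\{1,\lambda_j^2/s(K)^2\}.$$

Since $\sum_j\lambda_j\le1$, we always have $b(K)\le1+1/s(K)$.

### B. Approximating the scan

**Theorem 1.** Let $1\le n_0\le n/2$ and $0<\varepsilon<1$. There is a procedure, given only $n,n_0,\varepsilon$, such that the following holds with probability at least $1-1/n$ for every $K$ with $s(K)>0$. It makes

$$\tilde O\Big(\frac n{\varepsilon^2}\Big\{b(K)+\frac1{s(K)\sqrt{n_0}}\Big\}\Big)$$

evaluations, and its output satisfies

$$|\hat Z_D(I)-Z_D(I)|\le\varepsilon\{1+|Z_D(I)|\}$$

for all intervals with $n_0\le|I|\le n-n_0$.

The proof is in Supplement A.

**Remark 1.** The theorem assumes no model for the data, so it applies under the null and under every alternative. For fixed $\varepsilon$ the cost is at most $\tilde O(n/s(K))$. By comparison, estimating each degree to accuracy $s(K)$ by a plain sample mean can take order $1/s(K)^2$ draws per row.

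## III. Lower Bounds

In the lower bounds, $k(y,y')=\exp(-\|y-y'\|^2/2)$. An evaluation is then equivalent to a pairwise distance. The impossibility statements therefore also cover other bandwidths, energy statistics, and similarity graphs built from distances.

### A. Scale alternatives

**Condition 1.** The integers $b,L$ and the number $s$ satisfy

$$C\log n\le b\le \frac{cn}{\log n},\qquad \frac1{\sqrt{nb}}\le s\le\frac1b,\qquad C\log n\le L\le \frac n2,$$

where $C$ is sufficiently large and $c$ is sufficiently small.

**Theorem 2.** Under Condition 1 there are distributions $F_0,F_1$ on a Euclidean space, and a threshold $z=C\sqrt{\log n}$, with the following properties.

1. Under $H_0$, and under each $H_I$ with $|I|=L$, with probability at least $0.9$ we have $cs\le s(K)\le Cs$ and $b(K)\le Cb$.
2. The full scan detects the change. With the maximum taken over all proper intervals $J$, and for every $I$ of length $L$,
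$$\mathsf{pr}_0\Big(\max_J|Z_D(J)|\le z\Big)\ge0.9,\qquad \mathsf{pr}_I\big(Z_D(I)\ge2z\big)\ge0.9 .$$
3. For every test making at most $c\,nb/\log^2n$ evaluations, there is an interval $I$ of length $L$ with
$$\mathsf{pr}_I(\text{reject})\le\mathsf{pr}_0(\text{reject})+0.1. \tag{2}$$
If $L\ge n/3$, then (2) holds for every such interval, and hence for a single change-point at $n-L$.

The test in part 3 may know $F_0$, $F_1$ and $L$. The proof is in Supplement C.

**Remark 2.** With $n_0=L$, Theorems 1 and 2 match up to logarithms whenever $bs\sqrt L\ge1$. Under Condition 1 this is automatic in two cases.

- If $L\ge n/3$, the worst-case cost is $nb$ for every admissible pair $(s,b)$.
- If $b=\lfloor1/s\rfloor$, the worst-case cost is $n/s$ for every admissible $L$ and all $C(\log n)/n\le s\le c/\log n$.

For example, a degree spread of $n^{-1/2}$ costs $n^{3/2}$ evaluations in the worst case, up to logarithms.

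### B. Changed intervals with a prescribed MMD

When $L\ll n$, most observations come from $F_0$. One might hope to learn the geometry of $F_0$ once and then examine each of the $n/L$ candidate intervals more cheaply. In the worst case this saves only logarithmic factors.

**Theorem 3.** Let $L\le n/2$ and $C(\log n)/L\le\theta\le c/\log n$.

1. There is a test, given $L$ and $\theta$, that makes $O\{(n/L)\theta^{-4/3}\log n\}$ evaluations. For every kernel as in Section II, it has size at most $1/n$, and power at least $1-1/n$ whenever $|I|=L$ and $\mathrm{MMD}^2(F_0,F_1)\ge\theta$.
2. For the Gaussian kernel there are $F_0,F_1$ with $\mathrm{MMD}^2(F_0,F_1)\ge\theta$ such that every test making at most $c(n/L)\theta^{-4/3}(\log n)^{-2/3}$ evaluations satisfies (2) for some $I$ of length $L$.

The proof is in Supplement D.

**Remark 3.** Let $L\ge C\log^2n$ and ignore logarithms. A squared MMD of order $1/L$ is detected with $nL^{1/3}$ evaluations. In Theorem 2 with $b=\lfloor\sqrt L\rfloor$ and $s=1/b$, the kernel values also change by order $1/L$, but $nL^{1/2}$ evaluations are needed. The degree component can thus be polynomially more expensive than the MMD component.

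### C. An inequality for adaptively sampled Gram matrices

Let $X_1,\dots,X_n$ be independent standard Gaussian vectors in $\mathbb R^d$, with joint density $\phi$. A deterministic procedure adaptively reads any number of off-diagonal entries $\langle X_i,X_j\rangle$. Let $G$ be the graph of pairs read, and let $N(i)$ be the set of neighbors of $i$. Let $U$ be a set of vertices, determined by $G$, whose degrees are at most $m$.

For numbers $u_i=(u_{ij})_{j\in N(i)}$ that vanish when $i\notin U$, put

$$\Delta(u)=|U|\max_i\|u_i\|^2/d .$$

**Lemma 1.** Suppose $m\ge1$ and $d\ge1000\,m\log n$. There are volume-preserving bijections $\Psi_{G,u}$ of $\mathbb R^{nd}$ such that, with probability at least $1-10/n^2$, the following hold for the graph $G$ that is read and for all $u$ with $\Delta(u)\le1$:

1. $\Psi_{G,u}$ adds $u_{ij}+u_{ji}$ to $\langle X_i,X_j\rangle$ on every edge of $G$;
2. $\phi(\Psi_{G,u}X)\,\phi(\Psi_{G,-u}X)\ge e^{-C\Delta(u)}\phi(X)^2$.

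The proof is in Supplement B. Pairing opposite, configuration-dependent shifts so that their linear terms cancel is an idea from Mermin–Wagner arguments [15], [16]. Here the quadratic remainder depends on the adaptively chosen graph. We control it by applying the same change of measure to auxiliary shifts, which bounds the remainder by a constant plus a small multiple of itself.

## IV. Discussion and Conclusion

In the matching range of Remark 2, the effective rank determines the worst-case number of evaluations needed for the power of $Z_D$, up to logarithms. Adaptivity and unlimited computation cannot reduce it further.

The results have several limits. We count evaluations and do not optimize arithmetic or constants. The lower bounds use specially constructed distributions whose dimension is polynomial in $n$, and they do not apply to methods that read coordinates. Theorem 3 concerns detection at a given MMD and does not reproduce the numerical value of $Z_W$. We have not determined the logarithmic factors, or whether the short-interval term in Theorem 1 is necessary.

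## Supplement A: Proof of Theorem 1

We use the following result of Musco and Woodruff [12]. Given a positive semidefinite $K$ and a rank $r$, an algorithm reads $\tilde O(nr)$ entries and, with probability at least $2/3$, returns a matrix $A$ with

$$\|K-A\|_F^2\le2n^2\sum_{j>r}\lambda_j^2. \tag{3}$$

Clipping the entries of $A$ to $[-1,1]$ preserves (3). We use $A$ as a control variate, as is done for traces in [17].

Write $\ell=\log n$ and fix a target variance $v\in(0,1]$. Put

$$m_0=\big\lceil\sqrt{\ell/(n_0v)}\big\rceil,\qquad b_v=1+\sum_j\min(1,\lambda_j^2/v).$$

Split the indices into consecutive groups $P$ with sizes between $n_0$ and $2n_0$. Constants are chosen so that each probabilistic bound below fails with probability at most $n^{-10}$.

*Step 1: allocating the evaluations.* For a clipped candidate $A$, let $\rho_P$ be the mean of $(K-A)_{ij}^2$ over $i\in P$ and $j\ne i$. Estimate it by $\hat\rho_P$, using $|P|m_0$ independent uniform entries. Since $\ell/(n_0m_0)\le vm_0$, Bernstein's inequality gives

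$$\rho_P\le2\hat\rho_P+Cvm_0,\qquad \hat\rho_P\le2\rho_P+Cvm_0 .$$

Set $m_P=m_0+\lceil\hat\rho_P/v\rceil$. Then

$$\rho_P\le Cvm_P,\qquad \sum_P|P|m_P\le Cn\Big(m_0+\frac{\|K-A\|_F^2}{n^2v}\Big).$$

For $r=1,2,4,\dots$, generate $C\ell$ independent candidates. Accept the first with $\sum_P|P|m_P\le C'n(m_0+r)$, where $C'$ is a large constant. If $r\ge b_v$, then $\sum_{j>r}\lambda_j^2\le vr$. By (3), a candidate is therefore accepted at some $r\le2b_v$.

*Step 2: estimating the degrees.* For $i\in P$, let $\hat g_i$ be the off-diagonal row mean of $A$ plus the average of $m_P$ fresh uniform off-diagonal entries from row $i$ of $K-A$. Steps 1 and 2 together cost $\tilde O\{n(b_v+m_0)\}$.

Given Step 1, the errors $\delta_i=\hat g_i-g_i$ are independent and centered, and $\sum_{i\in P}\mathsf{var}(\delta_i)\le C|P|v$. Each centered sampled term is at most $4/m_0\le4\sqrt{n_0v/\ell}$ in absolute value. An interval $I$ meets groups of total size at most $|I|+4n_0$. Bernstein's inequality gives, for all intervals,

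$$\Big|\sum_{i\in I}\delta_i\Big|\le C\sqrt{\max(|I|,n_0)\,v\ell}. \tag{4}$$

In particular, $\delta_i^2\le M:=Cn_0v\ell$. Applying Bernstein's inequality to the independent variables $\min(\delta_i^2,M)$ gives $\sum_i\delta_i^2\le Cnv\ell^2$. The standard deviation $\hat s$ of the $\hat g_i$ therefore satisfies $|\hat s-s(K)|\le C\ell\sqrt v$.

Define $\hat Z_D$ by (1), using $\hat g_i$ and $\hat s$. Apply (4) to $I$ and to the at most two intervals that form $I^c$. For $n_0\le|I|\le n-n_0$ this yields

$$|\hat Z_D(I)-Z_D(I)|\le \frac{C''\ell\sqrt v}{\hat s}\{1+|Z_D(I)|\}.$$

*Step 3: choosing $v$.* Try $v=1,1/4,1/16,\dots$ and stop when $\hat s\ge C''\ell\sqrt v/\varepsilon$. The required accuracy then holds. By the bound on $|\hat s-s(K)|$, every value tried satisfies $v\ge c\varepsilon^2s(K)^2/\ell^2$. Hence

$$b_v\le \frac{C\ell^2b(K)}{\varepsilon^2},\qquad m_0\le1+\frac{C\ell^{3/2}}{\varepsilon s(K)\sqrt{n_0}}.$$

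If the number of requests is about to exceed $n^2$, read $K$ and return the exact statistic. This limits both loops to $O(\ell)$ rounds, and a union bound completes the proof. ∎

## Supplement B: Proof of Lemma 1

The *transcript* of a procedure is its sequence of requests and answers.

**Lemma 2.** Let $\omega$ have a positive density $\phi$, and let $A(\omega),A'(\omega)$ be symmetric matrices. Let $G=G(\omega)$ be the graph read by a deterministic procedure on $A(\omega)$. For each graph, let $\Psi_G$ be a volume-preserving bijection. Suppose that on an event $\mathcal E$, the matrices $A'(\Psi_G\omega)$ and $A(\omega)$ agree on $G$. Then, for every set $\mathcal T$ of transcripts,

$$\mathsf{pr}(\text{transcript on }A'\in\mathcal T)\ge\int_{\mathcal E\cap\{\text{transcript on }A\,\in\,\mathcal T\}}\phi(\Psi_{G(\omega)}\omega)\,d\omega .$$

*Proof.* For $\omega\in\mathcal E$, induction on the requests shows that $A'(\Psi_G\omega)$ and $A(\omega)$ produce the same transcript. Thus $G$ can be recovered from the image point, and the sets $\Psi_G(\mathcal E\cap\{G(\omega)=G\})$ are disjoint. Change variables on each set and sum over $G$. ∎

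*Step 1: the maps.* Fix $G$ and $u$. We also allow vectors $v_i\in\mathbb R^d$, equal to zero outside $U$.

Process the vertices $i\in U$ in increasing order. Let $M_i$ have as its rows the *current* vectors indexed by $N(i)$. Replace $X_i$ by $X_i+V_i$, where

$$V_i=v_i+M_i^{T}a_i,\qquad a_i=(M_iM_i^T)^{-1}(u_i-M_iv_i).$$

Set $V_i=0$ if the inverse does not exist or if $i\notin U$. Each step translates one vector by a function of the others, so it is a volume-preserving bijection. When the inverse exists, $M_iV_i=u_i$. The step then adds $u_{ij}$ to each edge at $i$ and changes no other edge. The map $\Psi_{G,u}$ is the composition of these steps with $v=0$.

Let $\mathcal R$ be the event that every matrix formed from at most $m$ of the original $X_i$ has smallest singular value at least $\frac34\sqrt d$. For one such matrix, this value falls below $\sqrt d-\sqrt m-t$ with probability at most $e^{-t^2/2}$ [18]. Hence

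$$\mathsf{pr}(\mathcal R^c)\le(n+1)^me^{-d/128}\le n^{-2}.$$

Put $e_i=\|u_i\|^2/d+\|v_i\|^2$. Call $(u,v)$ *admissible* if the sum of any $m$ or fewer of the $e_i$ is at most $d/100$. On $\mathcal R$, admissibility implies

$$\sigma_{\min}(M_i)\ge\tfrac12\sqrt d,\qquad\|V_i\|^2\le4e_i,\qquad\|a_i\|^2\le25e_i/d. \tag{5}$$

This follows by induction on $i$. The earlier moves change $M_i$ by at most $\sqrt d/5$ in Frobenius norm, which gives the first bound. The vector $V_i$ is the orthogonal sum of $M_i^+u_i$ and a projection of $v_i$, which gives the second. The third follows from $\|a_i\|\le4\|u_i\|/d+2\|v_i\|/\sqrt d$.

*Step 2: an exact expansion.* For $i\in U$, regress the original vector $X_i$ on its original neighbors:

$$X_i=\sum_{j\in N(i)}\beta_{ij}X_j+r_i,\qquad r_i\perp X_j\ \text{ for } j\in N(i).$$

Set $r_i=0$ outside $U$. Row $j$ of $M_i$ is $X_j+V_j1_{j<i}$. Using $M_iV_i=u_i$ for the regression part and the definition of $V_i$ for the residual, we obtain

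$$\langle X_i,V_i\rangle=\langle\beta_i,u_i\rangle+\langle r_i,v_i\rangle+\sum_{j\in N(i),\,j<i}\big\{a_{ij}\langle V_j,r_i\rangle-\beta_{ij}\langle V_j,V_i\rangle\big\}.$$

Let $B_{ij}=\beta_{ij}$ when $i,j\in U$, $j\in N(i)$ and $j<i$, and let $B_{ij}=0$ otherwise. Write $r_T$ for the matrix with rows $r_i$, $i\in T$, and define

$$\rho=\max_{|T|\le m}\max\big\{\|B_{TT}\|_{\rm op},\ \|r_T\|_{\rm op}/\sqrt d\big\}.$$

Each $j\in U$ has at most $m$ neighbors. Grouping by $j$ and using (5) and the Cauchy–Schwarz inequality gives

$$\Big|\sum_j\Big\langle V_j,\sum_{i\in N(j),\,i>j}a_{ij}r_i\Big\rangle\Big|\le\rho\sqrt d\sum_j\|V_j\|\,\|a_{\cdot j}\|\le10\rho\sum_ie_i .$$

Thus $\Lambda=\log\{\phi(X+V)/\phi(X)\}$ satisfies

$$\Lambda=-\sum_{i\in U}\{\langle\beta_i,u_i\rangle+\langle r_i,v_i\rangle\}+R,\qquad |R|\le\Big|\sum_{i,j}B_{ij}\langle V_i,V_j\rangle\Big|+(10\rho+2)\sum_ie_i. \tag{6}$$

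A *trial* consists of a nonrandom set $T$, a nonrandom $n\times n$ array $u$ supported on $T\times T$, and nonrandom vectors $v_i$ supported on $T$. When $T\subseteq U$, we apply Step 1 with $u$ restricted to the edges of $G$. All trials below are admissible on this event. Lemma 2, with $A=XX^T$ and $A'=XX^T-u-u^T$, gives

$$\mathsf E\big[e^\Lambda;\ \mathcal R,\ T\subseteq U\big]\le1. \tag{7}$$

*Step 3: bounding $\rho$.* Put $\kappa=1/56$. For each nonempty $T$ with $|T|\le m$, let $x,y$ range over a $1/4$-net of the unit sphere of $\mathbb R^T$. Let $w$ range over such a net in $\mathbb R^d$. In dimension $p$ the net can be chosen with at most $9^p$ points, and the maximum of a bilinear form over two such nets is at least half its operator norm [19]. Use the trials

$$\big(u_{ij}=-\kappa d\,x_iy_j1_{j<i},\ \ v=0\big)\qquad\text{and}\qquad\big(u=0,\ \ v_i=-\kappa\sqrt d\,x_iw\big).$$

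Each has $\sum_ie_i\le\kappa^2d$, and there are at most $e^{3d}$ of them. By (7) and Markov's inequality, outside an event of probability $e^{-d}$, every trial with $T\subseteq U$ has $\Lambda\le4d$ on $\mathcal R$.

We may assume that $U$ is nonempty. The maximum defining $\rho$ is attained inside $U$. For some trial, the linear term in (6) is therefore at least $\kappa d\rho/2$, while $|R|\le(14\rho+2)\kappa^2d$. Hence

$$\kappa\rho/2\le4+(14\rho+2)\kappa^2 .$$

Since $14\kappa=1/4$, this gives $\rho\le900$.

*Step 4: bounding $B$ on all of $U$.* Put $t=\kappa d/m$, so that $t\ge3\log n$. For every nonempty $T$ and all $x,y\in\{-1,1\}^T$, use the trial

$$u_{ij}=-t\,x_iy_j1_{j<i},\qquad v=0 .$$

If $T\subseteq U$, then $e_i\le t^2m/d=\kappa t$. The trial is admissible because $m\kappa t=\kappa^2d$.

There are at most $(4n)^p$ trials with $|T|=p$. By (7), outside an event of probability $\sum_{p\ge1}(4/n^2)^p\le8/n^2$, every trial with $T\subseteq U$ has $\Lambda\le3|T|\log n$ on $\mathcal R$.

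Let $H$ be the maximum of $x^TBy$ over sign vectors. Grothendieck's inequality, whose constant is less than 2 [19], states that

$$\Big|\sum_{i,j}B_{ij}\langle V_i,V_j\rangle\Big|\le2H\max_i\|V_i\|^2. \tag{8}$$

Take $T=U$ and the maximizing signs. Then (5), (6) and (8) give

$$tH\le3|U|\log n+8\kappa tH+9002\,\kappa t|U|.$$

Since $8\kappa=1/7$, it follows that $H\le200|U|$.

*Step 5: conclusion.* With probability at least $1-10/n^2$, the event $\mathcal R$ holds, $\rho\le900$, and $H\le200|U|$. This event does not depend on $u$.

Every $u$ with $\Delta(u)\le1$ is admissible with $v=0$, which proves part 1. By (5), (6) and (8), $|R|\le C\Delta(u)$ for both $u$ and $-u$. Their linear terms cancel, which proves part 2. ∎

## Supplement C: Proof of Theorem 2

### A reduction

**Lemma 3.** Let $Q\ge600qL/n$. Suppose that for each interval $I$ of length $L$ there are a matrix $A(\omega)$, with $\omega$ standard Gaussian, and a fixed matrix $S$ satisfying the following.

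(a) After a fixed one-to-one transformation of each entry, the off-diagonal distances are within total variation $0.01$ of $A-S$ under $H_0$, and of $A+S$ under $H_I$.

(b) For every deterministic procedure that always has $\sum_{i\in I}\deg_G(i)\le Q$, there are volume-preserving bijections $\Psi_G^\pm$ such that, with probability at least $0.999$, the graph $G$ read on $A(\omega)$ satisfies

$$A(\Psi_G^\pm\omega)\pm S=A(\omega)\ \text{ on }G,\qquad\phi(\Psi_G^+\omega)\phi(\Psi_G^-\omega)\ge e^{-0.001}\phi(\omega)^2 .$$

Then every test making at most $q$ evaluations satisfies (2) for some $I$. If $L\ge n/3$, it does so for all $I$.

*Proof.* The degrees in $G$ sum to at most $2q$. Among $\lfloor n/L\rfloor$ disjoint intervals of length $L$, one therefore has expected degree sum at most $6qL/n$ under $H_0$. If $L\ge n/3$, every interval has this property.

Modify the test so that it stops and rejects just before this degree sum would exceed $Q$. Its power does not decrease, and by Markov's inequality its size increases by at most $0.01$. Extend it to arbitrary real answers, keeping the same budget, and fix its random seed.

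Let $p_\pm$ be its rejection probabilities on $A\pm S$. Apply Lemma 2 and the Cauchy–Schwarz inequality to the rejecting transcripts, and then to the accepting ones. This gives

$$\sqrt{p_+p_-}+\sqrt{(1-p_+)(1-p_-)}\ge0.999\,e^{-0.0005}.$$

Two laws with Hellinger affinity $a$ are within total variation $\sqrt{1-a^2}$, so $|p_+-p_-|\le0.06$. Average over the seed, and add the errors from (a) and from stopping. ∎

### The distributions

Take three independent variables:

- $\xi$, standard normal conditioned on $|\xi|\le1/(2s)$;
- $X$, standard Gaussian in $\mathbb R^b$ conditioned on $\|X\|^2\le2b$;
- $f$, a uniformly chosen standard basis vector of $\mathbb R^{n^3}$.

Let $\eta=C_1\sqrt{(\log n)/L}$, where $C_1$ is fixed below. The constant in Condition 1 is then chosen to make $\eta$ as small as needed. Put $a=s\xi$ under $F_0$ and $a=s(\xi+\eta)$ under $F_1$, and define

$$y=\Big(\sqrt s\,X,\ \sqrt{4-2a-s\|X\|^2}\;f\Big).$$

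This is well defined because $|a|\le1$ and $sb\le1$. Since $\|y\|^2=4-2a$, the change slightly reduces the scale.

The vectors $f_i$ are distinct with probability at least $1-1/n$. In that case, with $w_i=e^{a_i}$,

$$k_{ij}=e^{-4}w_iw_j\exp(s\langle X_i,X_j\rangle)\in[e^{-8},1],\qquad i\ne j. \tag{9}$$

### Parts 1 and 2

First consider $H_0$. For $\|x\|^2\le2b$, let $h(x)=\mathsf E\exp(s\langle x,X\rangle)$. Symmetry of $X$ and Taylor's formula give $1\le h(x)\le1+Cs^2b\le1+Cs$.

Given $X_i$, the variables $w_j\exp(s\langle X_i,X_j\rangle)-1$, $j\ne i$, are independent and sub-Gaussian with scale $Cs\sqrt b$. Hence, with probability $1-O(1/n)$, for all $i$,

$$e^4g_i=(\mathsf Ew)\,w_ih(X_i)+O\big(s\sqrt{b(\log n)/n}\big). \tag{10}$$

By Condition 1, the error is an arbitrarily small constant times $s$.

We have $|wh(X)-1|\le Cs(1+|\xi|)$ and $\mathsf{var}\{wh(X)\}\ge\mathsf{var}(w)\ge cs^2$. Chebyshev's inequality for the sample variance and (10) give $cs\le s(K)\le Cs$ with probability $1-O(1/n)$.

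The off-diagonal entries of $K-e^{-4}ww^T$ have mean square at most $Cs^2b$ by (9), and its diagonal entries are bounded. By the Eckart–Young theorem and Markov's inequality, with probability at least $0.98$,

$$b(K)\le2+\frac{\|K-e^{-4}ww^T\|_F^2}{n^2s(K)^2}\le C\Big(b+\frac1{ns^2}\Big)\le Cb .$$

With probability at least $0.99$, we also have $n^{-1}\sum_ie^{\xi_i^2/4}\le C$. By (10), the empirical distribution of the $g_i-\bar g$ is then sub-Gaussian with scale $Cs$.

All these events are invariant under permutations of the sample. Condition on the unordered sample. The moment generating function of a sum drawn without replacement is at most that of a sum drawn with replacement [20, Theorem 4]. Applying this to the smaller of $J$ and $J^c$ shows that each $Z_D(J)$ is sub-Gaussian with bounded scale. A union bound gives $\max_J|Z_D(J)|\le z=C\sqrt{\log n}$, except with probability $1/n$.

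Now couple $H_I$ to $H_0$ through the same $(\xi_i,X_i,f_i)$. Each off-diagonal $k_{ij}$ is multiplied by $\exp[s\eta\{1_I(i)+1_I(j)\}]$. Each degree changes by at most $Cs\eta$, so the bounds on $s(K)$ persist for small $\eta$. The bound on $b(K)$ persists with the new vector $w$.

Let $\bar k_{11},\bar k_{01},\bar k_{00}$ be the mean off-diagonal kernel values within $I$, between $I$ and $I^c$, and within $I^c$. The mean degree in $I$ minus the mean degree in $I^c$ equals

$$\frac{(L-1)\bar k_{11}+(n-2L)\bar k_{01}-(n-L-1)\bar k_{00}}{n-1}.$$

Under $H_0$, this is at least $-Czs/\sqrt L$ on the events above. Since $L\le n/2$ and $k_{ij}\ge e^{-8}$, the coupling increases it by at least $cs\eta$. For large $C_1$, (1) gives $Z_D(I)\ge2z$. All the events used hold together with probability at least $0.9$.

### Part 3

Removing the conditioning on $\xi_i$ and $X_i$, and ignoring repeated $f_i$, changes the joint law by at most $0.01$ in total variation. By (9), condition (a) of Lemma 3 holds with

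$$S_{ij}=\tfrac\eta2\{1_I(i)+1_I(j)\},\qquad A_{ij}=\xi_i+\xi_j+\langle X_i,X_j\rangle+S_{ij}.$$

Let $m=\lfloor c_1b/\log n\rfloor$, where $c_1\le10^{-3}$ is small. Condition 1 ensures $m\ge1$. Let $U=\{i\in I:\deg_G(i)\le m\}$, so that $|I\setminus U|\le Q/m$.

Define $\Psi_G^\pm$ by two operations:

- replace $\xi_i$ by $\xi_i\mp\eta/2$ for $i\in I\setminus U$;
- apply $\Psi_{G,\mp u}$ to $X$, where $u_{ij}=\eta/2$ for $i\in U$ and $j\in N(i)$.

Conditionally on $\xi$, the procedure reads entries of $XX^T$, so Lemma 1 applies with $d=b$. Moreover,

$$\Delta(u)\le Lm\eta^2/(4b)\le c_1C_1^2/4 .$$

On the event of Lemma 1, the two operations together change $A$ by $\mp S$ on $G$, and

$$-\log\frac{\phi(\Psi_G^+\omega)\phi(\Psi_G^-\omega)}{\phi(\omega)^2}\le Cc_1C_1^2+\frac{Q\eta^2}{4m}.$$

Choose $c_1$ so that $\Delta(u)\le1$ and the first term is at most $0.0005$. With $Q=600qL/n$, the second term is at most $Cq(\log^2n)/(nb)$. This is at most $0.0005$ when $q\le cnb/\log^2n$. Lemma 3 completes the proof. ∎

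## Supplement D: Proof of Theorem 3

### Part 1

We combine Kaczmarz iterations [21] with multilevel sampling [22]. Let $Y,Y'$ be independent observations from two distributions, and set $\psi=\{k(Y,\cdot)-k(Y',\cdot)\}/2$ and $\delta=\mathsf E\psi$. Then $\|\psi\|\le1$ and $\|\delta\|^2=\mathrm{MMD}^2/4$. An inner product of two copies of $\psi$ costs four evaluations.

For independent copies $\psi_t$, let $P_0=\mathrm{Id}$ and $P_t=(\mathrm{Id}-\psi_t\otimes\psi_t)P_{t-1}$. We have

$$\|P_{t+1}x\|^2\le\|P_tx\|^2-\langle\psi_{t+1},P_tx\rangle^2 .$$

Therefore $\sum_t\mathsf E\langle\psi,P_tx\rangle^2\le\|x\|^2$ for an independent $\psi$. The same bound holds for the adjoints, because $P_t^*$ has the law of $P_t$.

Let $A_j$ be the average of $P_t$ over $2^j-1\le t<2^{j+1}-1$. Put $W_j=A_j-A_{j+1}$ for $j<J$, and $W_J=A_J$. Then $\sum_jW_j=\mathrm{Id}$, and Jensen's inequality gives

$$\sum_{j=0}^J2^j\,\mathsf E\langle\psi,W_jx\rangle^2\le3\|x\|^2,$$

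and likewise for $W_j^*$.

Let $\bar\psi_j,\bar\psi_j'$ each average $N_j=\lceil N2^{-j/2}\rceil$ fresh copies. Given the $W_j$, the estimator $\sum_j\langle\bar\psi_j,W_j\bar\psi_j'\rangle$ has mean $\|\delta\|^2$. Its variance is at most

$$\sum_j\Big\{\frac{\mathsf E\langle\psi,W_j\delta\rangle^2+\mathsf E\langle\delta,W_j\psi\rangle^2}{N_j}+\frac{\mathsf E\langle\psi,W_j\psi'\rangle^2}{N_j^2}\Big\}\le\frac{6\|\delta\|^2}N+\frac3{N^2}.$$

The operator $P_t-\mathrm{Id}$ is a combination of the $\psi_a\otimes\psi_{a'}$ with $a,a'\le t$, and its coefficients are determined by their Gram matrix. A level $j<J$ thus needs $O(2^jN_j)$ further inner products. Level $J$ needs $O(2^JN_J+N_J^2)$. With $2^J\asymp N^{2/3}$, the estimator uses $O(N)$ observations and

$$O(4^J+N2^{J/2}+N^22^{-J})=O(N^{4/3})$$

evaluations.

Take $N=\lceil500/\theta\rceil$. By Chebyshev's inequality, the threshold $\theta/8$ distinguishes $\delta=0$ from $\|\delta\|^2\ge\theta/4$ with error probability at most $1/4$. A majority vote over $C\log n$ independent repetitions reduces this to $n^{-3}$. The repetitions fit into two blocks of length $\lfloor L/3\rfloor$.

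Divide the sequence into blocks of this length, discarding the remainder. Compare the first and the last block with every other block, and reject if any comparison rejects. Under $H_I$, some block lies inside $I$, and the first or the last block lies outside it. Under $H_0$, apply a union bound.

### Part 2

Put $Q=c_2(\theta^2\log n)^{-2/3}$, where $c_2$ is small. The assumptions give $1\le Q\le n^2$. For $0\le l\le\lceil\log_2Q\rceil$, define

$$d_l=\lceil1000\cdot2^l\log n\rceil,\qquad p_l=\min(2^l,Q/2^l),\qquad\nu_l=\tfrac1{40}\big(p_l/\sqrt Q\big)^{1/3}.$$

Summing two geometric series gives $\sum_l\nu_l\le1/4$. An observation has three parts:

- independent blocks $\sqrt{\nu_l/d_l}\,X^l$, where $X^l$ is standard Gaussian in $\mathbb R^{d_l}$ conditioned on $\|X^l\|^2\le2d_l$;
- one coordinate equal to $0$ under $F_0$ and to $\sqrt{3\theta}$ under $F_1$;
- a uniformly chosen basis vector of $\mathbb R^{n^3}$, scaled so that $\|y\|=1$.

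When their basis vectors differ, two observations satisfy

$$\log k_{ij}=-1+\sum_l\frac{\nu_l}{d_l}\langle X_i^l,X_j^l\rangle+3\theta\,1_I(i)1_I(j)$$

under $H_I$. The last term is absent under $H_0$. Jensen's inequality gives

$$\mathrm{MMD}^2\ge e^{-1}(e^{3\theta}-1)-4n^{-3}\ge\theta .$$

As in Supplement C, condition (a) of Lemma 3 holds with unconditioned blocks and

$$S_{ij}=\tfrac32\theta\,1_I(i)1_I(j),\qquad A_{ij}=\sum_l\frac{\nu_l}{d_l}\langle X_i^l,X_j^l\rangle+S_{ij}.$$

Let $U_l=\{i\in I:2^{l-1}<\deg_G(i)\le2^l\}$. At most $2Q/2^l$ vertices belong to classes $l$ or higher. Assign each edge within $I$ to its endpoint of lower class, breaking ties by index. A vertex of $U_l$ receives at most $2p_l$ edges.

For $i\in U_l$, let $u^l_{ij}=3\theta d_l/(2\nu_l)$ on its assigned edges, and let $u^l_{ij}=0$ otherwise. Applying $\Psi_{G,\mp u^l}$ to each block $l$ changes $A$ by $\mp S$ on $G$. The costs satisfy

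$$\sum_l\Delta(u^l)\le C\sum_l\frac Q{2^l}\cdot\frac{p_l\theta^2d_l}{\nu_l^2}\le C\theta^2Q^{3/2}\log n\sum_l\Big(\frac{p_l}{\sqrt Q}\Big)^{1/3}\le Cc_2^{3/2}.$$

Apply Lemma 1 to each block, conditionally on the others, with $m=2^l$ and $U=U_l$. There are $O(\log n)$ blocks, so all the conclusions hold together with probability at least $0.999$. For small $c_2$, condition (b) of Lemma 3 follows. That lemma proves the claim for $q\le Qn/(600L)$. ∎

## References

[1] H. Song and H. Chen, "Practical and powerful kernel-based change-point detection," arXiv:2206.01853.

[2] H. Song and H. Chen, "Generalized kernel two-sample tests," *Biometrika*, vol. 111, 2024.

[3] L. Chu and H. Chen, "Asymptotic distribution-free change-point detection for multivariate and non-Euclidean data," *Ann. Statist.*, vol. 47, 2019.

[4] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola, "A kernel two-sample test," *J. Mach. Learn. Res.*, vol. 13, 2012.

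[5] W. Zaremba, A. Gretton, and M. Blaschko, "B-test: A non-parametric, low variance kernel two-sample test," in *NeurIPS*, 2013.

[6] S. Li, Y. Xie, H. Dai, and L. Song, "M-statistic for kernel change-point detection," in *NeurIPS*, 2015.

[7] H. Song and H. Chen, "A fast and effective kernel two-sample test for large-scale data," arXiv:2110.03118.

[8] A. Ramdas, S. Reddi, B. Póczos, A. Singh, and L. Wasserman, "Adaptivity and computation-statistics tradeoffs for kernel and distance based high dimensional two sample testing," arXiv:1508.00655.

[9] C. Domingo-Enrich, R. Dwivedi, and L. Mackey, "Compress then test: Powerful kernel testing in near-linear time," in *AISTATS*, 2023.

[10] A. Chatalic, M. Letizia, N. Schreuder, and L. Rosasco, "A scalable Nyström-based kernel two-sample test with permutations," arXiv:2502.13570.

[11] I. Choi, S. Pandey, and P. Sarkar, "Minimax-optimal kernel two-sample testing in sub-quadratic time," arXiv:2612.05470.

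[12] C. Musco and D. Woodruff, "Sublinear time low-rank approximation of positive semidefinite matrices," in *FOCS*, 2017.

[13] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," in *COLT*, 2020.

[14] M. Brennan, G. Bresler, and B. Huang, "De Finetti-style results for Wishart matrices: Combinatorial structure and phase transitions," arXiv:2103.14011.

[15] T. Richthammer, "Translation-invariance of two-dimensional Gibbsian point processes," *Comm. Math. Phys.*, vol. 274, 2007.

[16] P. Miłoś and R. Peled, "Delocalization of two-dimensional random surfaces with hard-core constraints," *Comm. Math. Phys.*, vol. 340, 2015.

[17] R. Meyer, C. Musco, C. Musco, and D. Woodruff, "Hutch++: Optimal stochastic trace estimation," in *SOSA*, 2021.

[18] K. Davidson and S. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

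[19] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[21] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," *J. Fourier Anal. Appl.*, vol. 15, 2009.

[22] M. Giles, "Multilevel Monte Carlo path simulation," *Oper. Res.*, vol. 56, 2008.
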